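# A Scalar Test and a Sharp Bound for Duality Gaps in Infinite-Dimensional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonconvex program

$$\text{(P)}\qquad \mu:=\inf\{f_0(x): x\in C,\ f_i(x)\le 0,\ i\in I\}$$

on a closed subset $C$ of a reflexive Banach space. The functions are lower semicontinuous with affine minorants, and one of them grows superlinearly unless $C$ is bounded. We call (P) $k$-convex if each single Lagrangian, with any affine term added, passes a midpoint test against $k$ linear equations. For $m$ constraints, $m$-convexity is shown to be necessary and sufficient for a zero duality gap under all strictly feasible affine perturbations. Our main theorem treats the case $m>k$. For $L$-Lipschitz data within a Hilbert ball of radius $R$, the constraints and the dual value of a consistent $k$-convex program can be met to any tolerance greater than

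$$LR\sqrt{\frac{2}{k+1}\log\frac{m+1}{k+1}}.$$

The underlying estimate has the best possible order, and its constant is asymptotically best possible. We also determine the compact index sets on which $k$-convexity for all $k$ and Slater's condition exclude a gap, for bounded, uniformly equicontinuous data on bounded $C$ that are continuous in the index. They are exactly the scattered ones.

**Key Words.** Zero duality gaps, convex-like programs, hidden convexity, semi-infinite programming, points of continuity, discrepancy.

## 1. Introduction

This paper concerns the program

$$\text{(P)}\qquad \mu:=\inf f_0(x),\quad\text{subject to } x\in C,\quad f_i(x)\le0,\quad i\in I.$$

Here $C$ is a nonempty subset of a real Banach space $X$, the nonempty set $I$ may be infinite, and $f_i:C\to\mathbf R$ for $i\in\tilde I:=I\cup\{0\}$. Let $\Lambda$ be the cone of nonnegative, finitely supported vectors indexed by $I$. The dual program is

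$$\text{(D)}\qquad \nu:=\sup_{\lambda\in\Lambda}\ \inf_{x\in C}\Big[f_0(x)+\sum_{i\in I}\lambda_if_i(x)\Big].$$

We write $V(z)$ for the value of (P) with right-hand side $z\in\mathbf R^I$. Slater's condition asks for a point of $C$ at which every constraint is strict.

Jeyakumar and Wolkowicz (Ref. 1) proved that $\mu=\nu$ for regular convex-like programs. Both hypotheses concern the set

$$\Pi:=\{u\in\mathbf R^{\tilde I}:\ \text{some } x\in C \text{ has } f_i(x)\le u_i \text{ for all } i\in\tilde I\}.$$

Regularity is a local closedness condition on $\Pi$ in the product topology. Convex-likeness, which goes back to Fan (Ref. 2), is midpoint convexity of $\Pi$. It requires one point that serves as a midpoint for all the functions at once. Later characterizations of duality (Refs. 3 and 4) also use the joint image of the data.

Two questions remain. Can this joint property be recognized from one function at a time? And if a class of functions has exact duality only up to a certain number of constraints, how large can the gap be with more?

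We answer both in terms of the cone

$$\mathcal F:=\Big\{\sum_{i\in\tilde I}\lambda_if_i+a:\ \lambda\ge0 \text{ finitely supported},\ a \text{ continuous affine}\Big\}.$$

The program is called $k$-convex if each member of $\mathcal F$ is approximately convex-like together with any $k$ *linear* equations; see (4). Under the assumption (H) of Section 2, this holds exactly when every Slater program with an objective and $k$ *nonlinear* constraints from $\mathcal F$ has no gap.

For the second question, let $\mathbf 1$ be the vector of ones and put

$$\Delta:=\inf\{t>0:\ \operatorname{co}\Pi+t\mathbf 1\subset\Pi\},\qquad \delta(m,k):=\sqrt{\frac{2}{k+1}\log_+\frac{m+1}{k+1}}.\tag{1}$$

For a $k$-convex program with $m$ constraints and $L$-Lipschitz data on a closed subset of a Hilbert ball of radius $R$, we prove

$$\Delta\le LR\,\delta(m,k).\tag{2}$$

In this setting, therefore, exact duality with $k$ constraints forces approximate duality with $e^{o(k)}$ constraints. The bound does not involve the dimension of $X$, and no algebraic form is imposed on the functions.

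We now describe the closest earlier work.

Ricceri (Ref. 5) and Chandrasekaran, Duff, Rodriguez, and Shu (Ref. 6) obtain duality from uniqueness, or from continuous selections, of Lagrangian optimizers. These are sufficient conditions, and they use compactness. The role of low-dimensional faces under linear constraints is known from Dubins (Ref. 7) and Pataki (Ref. 8). Li and Xie (Ref. 9) use such faces to characterize exact relaxations in finite dimensions. Our Lemma 2.2 obtains a facial condition on the joint epigraph from tests on single functions, without norm compactness or weak semicontinuity. Its use of points of continuity is borrowed from the Baire method for differential inclusions (Ref. 10).

Gap and rounding estimates are known for separable programs (Ref. 11) and quadratic systems (Ref. 12). For linear functions on particular sets, the rate in (2) is also known. It appears in Spencer's partial coloring of the cube (Ref. 13), in approximate Carathéodory theorems (Ref. 14), and in the approximation of the ball by polytopes (Refs. 15 and 16). From algorithmic discrepancy theory (Refs. 17 and 18) we take the ideas of freezing active constraints and of balancing the squared norm against an exponential potential. The step that admits nonlinear functions is Lemma 4.1. We know of no earlier estimate of this kind whose only structural hypothesis is exact duality with fewer constraints.

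The paper is arranged as follows. Section 2 introduces $k$-convex programs and proves the basic geometric lemma. Section 3 characterizes zero duality gaps. Section 4 proves (2) and its sharpness. Section 5 treats infinitely many constraints, and Section 6 gives quadratic, composite, and variational examples.

## 2. $k$-Convex Programs

Call $g:C\to\mathbf R$ superlinear if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $C$. This is no restriction when $C$ is bounded. Except in Example 3.2, we assume the following.

**(H)** $X$ is reflexive and $C$ is norm closed. Each $f_i$ is norm lower semicontinuous and has a continuous affine minorant. At least one $f_i$, denoted by $f_*$, is superlinear.

Note that $f_*$ is bounded below. A *mixture* is a finitely supported probability measure $\pi$ on $C$. We write $\pi(g)$ for the mean of $g$ and $b(\pi)$ for the barycenter. Vector inequalities, strict or not, are coordinatewise.

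If (P) is consistent, that is, has a feasible point, then

$$\nu=\inf\{r:\ (r,0)\in\overline{\operatorname{co}}\,\Pi\},\tag{3}$$

where $r$ occupies the coordinate $0$. This formula is standard. If $(r,0)\in\overline{\operatorname{co}}\,\Pi$, then every dual objective value is at most $r$. Otherwise, separation gives a finitely supported $\lambda\ge0$ with $\sum_{\tilde I}\lambda_if_i>\lambda_0r$ on $C$. A feasible point shows that $\lambda_0>0$, and so $\nu\ge r$.

Let $k\ge1$ be an integer. We say that (P) is **$k$-convex** if, for every $g\in\mathcal F$, every continuous linear $A:X\to\mathbf R^k$, all $x_1,x_2\in C$, and every $\epsilon>0$, some $x_3\in C$ satisfies

$$\big|Ax_3-\tfrac12(Ax_1+Ax_2)\big|<\epsilon,\qquad g(x_3)<\tfrac12\big(g(x_1)+g(x_2)\big)+\epsilon.\tag{4}$$

Closed midpoint convex sets are convex. Hence (4) says that

$$\Gamma(g,A):=\{(Ax,r):\ x\in C,\ r\ge g(x)\}$$

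has convex closure. The property becomes stronger as $k$ increases. If it holds for every $k$, then (P) is called **$\infty$-convex**.

**Remark 2.1.** Suppose that $f$ is bounded below and that $g+\eta f$ passes the test (4) for every $\eta>0$. Letting $\eta\to0$ shows that $g$ passes it too.

**Proposition 2.1.**

(i) Program (P) is $\infty$-convex if and only if the epigraph of every $g\in\mathcal F$ has convex weak closure.

(ii) Let $C$ be compact and the $f_i$ continuous, and let $M(g)$ be the set of minimizers of $g$ on $C$. Then (P) is $k$-convex if and only if $A(M(g))$ is convex for all $g\in\mathcal F$ and all continuous linear $A:X\to\mathbf R^k$.

**Proof.** (i) Condition (4), for all $k$, says that the midpoint of any two points of the epigraph lies in its weak closure. This is equivalent to convexity of that closure.

(ii) Here $\Gamma=\Gamma(g,A)$ is closed. If it is convex, then so is its lowest horizontal section, which is $A(M(g))$.

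Conversely, let $\varphi(y)=\min\{r:(y,r)\in\operatorname{co}\Gamma\}$. Take $y$ in the relative interior of $\operatorname{co}A(C)$ and a subgradient $\xi$ of $\varphi$ at $y$. Then $(y,\varphi(y))$ is a convex combination of points $(Ax,g(x))$ with $x\in M(g-\xi\cdot A)$. By hypothesis, some $x$ in this set has $Ax=y$, and then $g(x)=\varphi(y)$. Thus $\Gamma$ is dense in $\operatorname{co}\Gamma$. □

**Example 2.1.** Every program with affine data on the unit sphere $S^k\subset\mathbf R^{k+1}$ is $k$-convex. Indeed, $M(g)$ is a point or the whole sphere, and the sphere has the same linear images in $\mathbf R^k$ as the ball.

We shall use three properties of reflexive spaces; see Chapter 5 of Ref. 19.

**(R1)** Every nonempty bounded set meets some open half-space in a nonempty set of arbitrarily small diameter.

**(R2)** Every nonempty closed bounded convex set is the closed convex hull of its strongly exposed points.

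**(R3)** On such a set, a bounded continuous function attains its maximum after the addition of a suitable linear functional of arbitrarily small norm. This is Stegall's principle.

For the rest of this section, fix $F=(g_0,\dots,g_m)$, where $g_i\in\mathcal F$ and at least one $g_i$ is superlinear. Define

$$G:=\{(x,u)\in C\times\mathbf R^{m+1}:u\ge F(x)\},\quad K:=\overline{\operatorname{co}}\,G,\quad K_-:=\{(x,u)\in K:u\le0\}.$$

The set $G$ is norm closed. For some constant $c$,

$$u_i\ge-c(1+\|x\|),\qquad \sum_iu_i\ge\|x\|-c,\qquad (x,u)\in K.\tag{5}$$

The first inequality follows from the affine minorants. The second holds on $G$ and defines a closed convex set. Thus $\sum u_i$ is bounded below on $K$ and has bounded sublevel sets there. In particular, $K_-$ is bounded.

A point $z$ of a set is a *point of continuity* of that set if every net in the set that converges weakly to $z$ converges in norm. For $z\in K$, put

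$$T(z):=\{d:\ z\pm td\in K\text{ for some }t>0\},\qquad D(z):=K\cap(z+T(z)).$$

The set $T(z)$ is a linear subspace.

**Lemma 2.1.** Let $z\in K$ and $w\in D(z)$.

(i) We have $T(w)\subset T(z)$, and $D(z)$ is a face of $K$. If $\dim T(z)<\infty$, then $D(z)$ is closed, $z$ is interior to it in $z+T(z)$, and $T(w)\ne T(z)$ when $w$ is on its relative boundary.

(ii) If $z$ is a point of continuity of $K$, then so is $w$.

(iii) If $K$ contains a point $z^0=(x^0,u^0)$ with $u^0<0$, then every point of continuity of $K_-$ is a point of continuity of $K$.

**Proof.** Write $z=\theta w+(1-\theta)w'$ with $w'\in K$ and $0<\theta<1$.

(i) If $w\pm td\in K$, then $z\pm\theta td\in K$. Hence $T(w)\subset T(z)$. It follows that any segment of $K$ with $w$ in its interior lies in $D(z)$, so $D(z)$ is a face. In the finite-dimensional case, a basis of $T(z)$ shows that $z$ is interior. The same holds for $w$ if $T(w)=T(z)$.

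(ii) If $w_\alpha\to w$ weakly in $K$, then $\theta w_\alpha+(1-\theta)w'\to z$ weakly, and hence in norm.

(iii) Let $z_\alpha\in K$ converge weakly to a point of continuity of $K_-$. The $u$-coordinates converge, so there are $\theta_\alpha\to0$ with $(1-\theta_\alpha)z_\alpha+\theta_\alpha z^0\in K_-$. This net converges in norm, and so does $z_\alpha$. □

The next lemma passes from single functions to the whole system.

**Lemma 2.2.** Let (P) be $k$-convex, with $k$ finite. If $z$ is a point of continuity of $K$ and $\dim T(z)\le k$, then $z\in G$.

**Proof.** Write $z=(\bar x,\bar u)$. Choose a continuous linear $A:X\to\mathbf R^k$ that is injective on the projection of $T(z)$ into $X$. For $\epsilon\ge0$, let

$$K_\epsilon:=\{(x,u)\in K:\ |Ax-A\bar x|\le\epsilon\}.$$

*Step 1. For $\epsilon>0$, we have $K_0\subset\overline{\operatorname{co}}(G\cap K_\epsilon)$.*

Let $e\in K_0$, and consider a continuous linear functional $\xi(x,u)=\ell(x)+\lambda\cdot u$. Suppose first that $\lambda\ge0$. The map $(x,u)\mapsto(Ax,\xi(x,u))$ sends $G$ into $\Gamma(\lambda\cdot F+\ell,A)$. That set has convex closure, so the image of $e$ lies in its closure. Hence there are $x_n\in C$ with

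$$Ax_n\to A\bar x,\qquad \limsup_n\ \xi(x_n,F(x_n))\le\xi(e).$$

Thus $G\cap K_\epsilon$ is nonempty, and the infimum of $\xi$ on it is at most $\xi(e)$. If some $\lambda_i<0$, this infimum is $-\infty$. The separation theorem now gives the claim.

*Step 2. If $e$ is an extreme point of $K_0$ and a point of continuity of $K$, then $e\in G$.*

Suppose not. Since $G$ is norm closed, some weak neighborhood of $e$ misses $G$. So $G$ is covered by finitely many closed half-spaces, say $s$ of them, none containing $e$.

By Step 1, there are $e_n\in\operatorname{co}(G\cap K_{1/n})$ with $e_n\to e$. Along a subsequence, one fixed half-space $H$ carries weight at least $1/s$ in the convex combination defining $e_n$. With $\theta=1/(2s)$, we can therefore write

$$e_n=\theta y_n+(1-\theta)w_n,\qquad y_n\in H\cap K_{1/n},\quad w_n\in K_{1/n}.$$

Both sequences are bounded, by (5). Passing to weak limits gives $e=\theta y+(1-\theta)w$ with $y\in H\cap K_0$ and $w\in K_0$. Extremality forces $e=y\in H$, a contradiction.

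*Step 3.* The set $D(z)\cap K_0$ is a closed, finite-dimensional face of $K_0$. By the choice of $A$, all its points have $x=\bar x$. By (5), it lies in a translate of $\{0\}\times\mathbf R^{m+1}_+$. Therefore $z$ is a convex combination of its extreme points plus a vector $(0,v)$ with $v\ge0$ (Theorem 18.5, Ref. 20).

These extreme points belong to $G$, by Lemma 2.1(ii) and Step 2. Hence $\bar x\in C$, and each of them has $u\ge F(\bar x)$. So $\bar u\ge F(\bar x)$. □

## 3. Characterization of Zero Duality Gaps

**Proposition 3.1.** Let (P) be $k$-convex, and let $g_0,\dots,g_m\in\mathcal F$ with $m\le k$. If some mixture has $\pi(g_i)<0$ for all $i$, then some $x\in C$ has $g_i(x)<0$ for all $i$.

**Proof.** After adding a small positive constant to each $g_i$, it suffices to obtain nonstrict inequalities. After adding $\eta(f_*-\inf f_*)$ to $g_0$, with $\eta>0$ small, we may assume that $g_0$ is superlinear.

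Form $G$, $K$, and $K_-$ as in Section 2. The mixture gives a point of $K$ with $u<0$. By (R2), $K_-$ has a strongly exposed point $z$ with $u_0<0$. It is an extreme point of $K_-$, and Lemma 2.1(iii) makes it a point of continuity of $K$.

Let $d=(h,v)\in T(z)$ have $v_1=\dots=v_m=0$. Then $z\pm td\in K_-$ for small $t$, so $d=0$. Thus $\dim T(z)\le m$, and Lemma 2.2 gives $z\in G\cap K_-$. □

An *affine perturbation* of (P) replaces each $f_i$, $i\in\tilde I$, by $f_i+a_i$, with $a_i$ continuous and affine. It changes neither $\mathcal F$ nor (H). A *finite subprogram* keeps the objective and finitely many constraints.

**Theorem 3.1.** Assume (H). Let $k=\operatorname{card}I$ if $I$ is finite, and $k=\infty$ otherwise. The following statements are equivalent:

(i) (P) is $k$-convex;

(ii) $\overline\Pi$ is convex for every affine perturbation of (P);

(iii) for every affine perturbation of (P), each finite subprogram satisfying Slater's condition has zero duality gap.

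When $I$ is finite, it suffices in (iii) to consider the full program.

**Proof.** (i)⇒(ii). Let $p\in\operatorname{co}\Pi$, let $J\subset\tilde I$ be finite, and let $\epsilon>0$. Proposition 3.1 gives $x\in C$ with $f_i(x)<p_i+\epsilon$ for $i\in J$. The vector with coordinates $\max\{p_i,f_i(x)\}$ lies in $\Pi$ and is within $\epsilon$ of $p$ on $J$. Thus $\operatorname{co}\Pi\subset\overline\Pi$. The same argument applies to every perturbation.

(ii)⇒(iii). Projection shows that $\overline\Pi$ is convex for each finite subprogram. We use the notation $\Pi,\mu,\nu$ for that subprogram. Let $r>\nu$. By (3), $(r',0)\in\overline\Pi$ for some $r'<r$. Moving slightly toward the image of a Slater point gives a point of $\overline\Pi$ with $u_0<r$ and all other coordinates negative. These conditions are open, so a point of $\Pi$ satisfies them. Hence $\mu<r$.

(iii)⇒(i). Fix $g=\sum_J\lambda_if_i+a$ and $A,x_1,x_2,\epsilon$ as in (4). If $I$ is finite, take $J=\tilde I$. Otherwise, enlarge the finite set $J$ and pad $A$ with zeros. In both cases we may assume that $J=\{0,\dots,m\}$ contains the index of $f_*$, and that $A$ has $m$ components $A_1,\dots,A_m$.

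By Remark 2.1 with $f=\sum_Jf_i$, we may assume that all $\lambda_i>0$. Normalize $\lambda_0=1$ and absorb $a$ into $f_0$.

If $Ax_1=Ax_2$, then one of $x_1,x_2$ satisfies (4). Otherwise, let $\bar x=(x_1+x_2)/2$, and change coordinates in $\mathbf R^m$ so that $A(x_1-\bar x)=-\mathbf 1$. Put

$$a_i(x)=A_i(x-\bar x)\quad(1\le i\le m),\qquad a_0=-\sum_{i=1}^m\lambda_ia_i,\qquad p_i=\tfrac12\big(f_i(x_1)+f_i(x_2)\big).$$

Consider the program with data $f_i+ta_i-p_i$, $i\in J$. For large $t$, the point $x_1$ is a Slater point. Each of these functions has mean zero on $\{x_1,x_2\}$, so the dual value is at most $0$. By (iii), there is a feasible point $x^t$ with objective value less than $\epsilon$. Summing with the weights $\lambda_i$ gives

$$g(x^t)<\tfrac12\big(g(x_1)+g(x_2)\big)+\epsilon.$$

Since $g$ is superlinear, the points $x^t$ are bounded, and so the values $f_i(x^t)$ are bounded below. Thus $a_i(x^t)\le O(1/t)$ for every $i\in J$. As $\sum_J\lambda_ia_i=0$, each $a_i(x^t)$ tends to $0$. So $x^t$ satisfies (4) for large $t$. □

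**Corollary 3.1.** Assume (H), and let $k$ be finite. Then (P) is $k$-convex if and only if every Slater program on $C$ whose objective and $k$ constraints belong to $\mathcal F$ has zero duality gap.

**Proof.** Necessity follows from Proposition 3.1, as in the first two parts of the preceding proof. For sufficiency, let $g\in\mathcal F$ be superlinear. Apply Theorem 3.1 to the program with objective $g$ and $k$ identically zero constraints. Remark 2.1 then covers every $g\in\mathcal F$. □

**Corollary 3.2.** Assume (H), and let $\mu$ be finite. Suppose that the epigraph of every $g\in\mathcal F$ has convex weak closure. Then $\mu=\nu$ if and only if $V$ is lower semicontinuous at $0$. In particular, $\mu=\nu$ if (P) is regular in the sense of Ref. 1.

**Proof.** By Proposition 2.1 and Theorem 3.1, $\overline\Pi$ is convex. So (3) identifies $\nu$ with the lower semicontinuous hull of $V$ at $0$. The last assertion follows from Proposition 3.3 of Ref. 1. □

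The next two examples show that the test must include sums of the data, and that it needs some hypothesis on the space.

**Example 3.1.** On the unit ball of $\ell^2$, let $f_0=-\|x\|^2$ and $f_1=\|x\|-1/2$. Both epigraphs have convex weak closure, but $\mu=-1/4$ and $\nu=-1/2$.

**Example 3.2.** In the unit ball of $c_0$, let $C_\pm$ consist of the finitely supported sequences whose last nonzero entry is $\pm1$. These sets are closed, lie at distance at least $1$ from each other, and are weakly dense in the ball. On $C=C_+\cup C_-$, let $f_0$ equal $1$ on $C_+$ and $0$ on $C_-$, and let $f_1=1/2-f_0$. Weak density gives (4) for every $k$, and Slater's condition holds. Yet $\mu=1$ and $\nu=1/2$.

## 4. Duality Gaps with More Than $k$ Constraints

In this section, $I=\{1,\dots,m\}$. We form $G$ and $K$ from $F=(f_0,\dots,f_m)$.

A direction $(h,v)\in T(z)$ need not satisfy any bound on $v$ in terms of $h$, even when $F$ is Lipschitz. The following lemma finds $k+1$ dimensions in which the Lipschitz bound does hold.

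**Lemma 4.1.** Let (P) be $k$-convex, with $C$ bounded and every $f_i$ $L$-Lipschitz on $C$. Let $z\notin G$ be a point of continuity of $K$ with $\dim T(z)<\infty$. Then $T(z)$ contains a subspace $E$ of dimension $k+1$ such that

$$|v_i|\le L\|h\|,\qquad (h,v)\in E,\quad i\in\tilde I.$$

**Proof.** Choose $w\in D(z)\setminus G$ with $\dim T(w)$ minimal. Lemmas 2.1 and 2.2 give $T(w)\subset T(z)$ and $\dim T(w)\ge k+1$. By minimality and Lemma 2.1(i), the relative boundary of $D(w)$ lies in $G$.

The space $T(w)$ contains no vector $(0,v)$ with $v\ge0$ and $v\ne0$. Otherwise, by (5), the ray from $w$ in the direction $-(0,v)$ would meet the relative boundary of $D(w)$. The meeting point would lie in $G$, and then so would $w$.

This has two consequences. First, $D(w)$ is bounded, because any recession direction would have the excluded form. Second, every relative boundary point $(x,u)$ has $u=F(x)$. Indeed, $v=u-F(x)\ge0$ satisfies $(x,u\pm v)\in G$, and hence $(0,v)\in T(w)$.

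Now take a nonzero $d\in T(w)$. The line through $w$ with direction $d$ meets the relative boundary at two distinct points. So $d$ is a multiple of

$$\big(x_1-x_2,\ F(x_1)-F(x_2)\big)$$

for some $x_1,x_2\in C$. Any $(k+1)$-dimensional subspace of $T(w)$ therefore serves as $E$. □

We can now prove the main result.

**Theorem 4.1.** Let $C$ be a closed subset of a ball of radius $R$ in a Hilbert space, and let $f_0,\dots,f_m$ be $L$-Lipschitz on $C$. If (P) is $k$-convex, then

$$\Delta\le LR\sqrt{\frac{2}{k+1}\log_+\frac{m+1}{k+1}}.$$

**Proof.** By translation and scaling, assume that $C$ lies in the unit ball and that $L=1$. Put $n=k+1$ and $N=m+1$. Let $t>\delta(m,k)$ and $p\in\operatorname{co}F(C)$. We must show that $p+t\mathbf 1\in\Pi$.

Replace $F$ by $F-p-t\mathbf 1$. Then $K$ contains a point $z^0=(x^0,-t\mathbf 1)$, and we must show that $G$ meets $K_-$. Suppose that it does not.

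Since $\log(N/n)<nt^2/2$, we can choose $c$ with

$$nt^2/2<c<nt^2-\log(N/n).\tag{6}$$

Define

$$S(u)=\sum_{i=0}^m e^{ntu_i},\qquad \Psi(x,u)=c\|x\|^2-\log S(u).$$

By (R3), there is an arbitrarily small linear functional $\xi$ such that $\Psi+\xi$ attains its maximum on $K_-$, say at $z=(x,u)$. Comparison with $z^0$ gives

$$\log S(u)\le c+\log N-nt^2+\xi(z-z^0).$$

Since $K_-$ is bounded, (6) allows us to take $\xi$ so small that

$$S(u)<n.\tag{7}$$

If $(x_\alpha,u_\alpha)\to z$ weakly in $K_-$, then $u_\alpha\to u$, and maximality gives $\limsup\|x_\alpha\|\le\|x\|$. In a Hilbert space, this implies $x_\alpha\to x$ in norm. By Lemma 2.1(iii), $z$ is a point of continuity of $K$.

Let $J=\{i:u_i=0\}$, let $j=\operatorname{card}J$, and let $\omega_i=e^{ntu_i}/S(u)$. By (7),

$$j<n,\qquad \sum_{i\notin J}\omega_i=1-\frac{j}{S(u)}\le\frac{n-j}{n}.\tag{8}$$

Suppose that $d=(h,v)\in T(z)$ has $v_i=0$ for $i\in J$. Then $z+sd\in K_-$ for small $|s|$. The second derivative of $\Psi+\xi$ along this line is nonpositive at $s=0$. Thus

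$$2c\|h\|^2\le n^2t^2\Big[\sum_i\omega_iv_i^2-\Big(\sum_i\omega_iv_i\Big)^2\Big]\le n^2t^2\sum_{i\notin J}\omega_iv_i^2.\tag{9}$$

In particular, $v=0$ implies $h=0$. Hence $\dim T(z)\le N$.

Since $z\notin G$, Lemma 4.1 supplies an $n$-dimensional subspace $E\subset T(z)$. On $E$, the quantity $\|h\|$ is a Euclidean norm, and each $v_i$ is a linear functional of norm at most $1$.

Choose $n-j$ orthonormal vectors of $E$ on which all $v_i$, $i\in J$, vanish. Sum (9) over these vectors. Bessel's inequality and (8) give

$$2c(n-j)\le n^2t^2\sum_{i\notin J}\omega_i\le nt^2(n-j).$$

This contradicts (6). □

The bound cannot be improved in order, even for linear data. The examples below are the usual block constructions of polytopes with few vertices; compare Refs. 15 and 16.

**Theorem 4.2.** For all $m>k\ge1$, there is a program satisfying the hypotheses of Theorem 4.1, with $L=R=1$, such that

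$$\Delta\ge\tfrac16\min\{1,\delta(m,k)\}.$$

If $m/k\to\infty$ and $\log(m/k)=o(k)$, there are such programs with $\Delta\ge(1-o(1))\,\delta(m,k)$.

**Proof.** Put $n=k+1$, $N=m+1$, $\gamma=\log(N/n)$, and $\delta=\delta(m,k)$. Let $C=S^k$ and $f_i=\langle a_i,\cdot\rangle$, where $\|a_i\|\le1$. The program is $k$-convex by Example 2.1. Since $0\in\operatorname{co}\Pi$,

$$\Delta\ge\min_{x\in C}\max_i\langle a_i,x\rangle.$$

Split $\mathbf R^n$ into $b$ orthogonal blocks. In each block, choose vectors such that $\max_i\langle a_i,y\rangle\ge\eta\|y\|$ for every $y$ in that block. Then $\Delta\ge\eta/\sqrt b$. We may use fewer than $N$ vectors, since repetitions are allowed.

Suppose that $N<3n$. Take $b=\min\{N-n,n\}$ blocks, each of dimension at most $2n/b$, with a regular simplex in each. This uses $n+b\le N$ vectors, and $\eta=b/(2n)$ is admissible. Since $\gamma\le(N-n)/n\le2b/n$, we get

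$$\Delta\ge\sqrt b/(2n)\ge\delta/4.$$

Suppose that $N\ge3n$. Let $d=\min\{n,\lfloor\gamma/\log3\rfloor\}$, and take $b=\lceil n/d\rceil$ blocks of dimension at most $d$. A maximal $1$-separated subset of the unit sphere of a block has at most $3^d$ points and gives $\eta=1/2$. This uses at most $n3^d\le N$ vectors, and

$$\Delta\ge\sqrt{d/(8n)}\ge\min\big\{1/\sqrt8,\ \delta/\sqrt{32\log3}\big\}\ge\tfrac16\min\{1,\delta\}.$$

For the last assertion, fix $0<\eta<1$ and $\kappa>-\frac12\log(1-\eta^2)$. By the covering theorem for spherical caps (Ref. 21), for large $d$ the value $\eta$ is achieved in $\mathbf R^d$ with at most $e^{\kappa d}$ vectors. By projection, the same number suffices in lower dimensions. Take $d=\lfloor\gamma/\kappa\rfloor$ and $b=\lceil n/d\rceil$. This uses at most $ne^{\gamma}=N$ vectors, and

$$\Delta\ge(1-o(1))\sqrt{\eta^2\gamma/(\kappa n)}.$$

Finally, $\eta^2/\kappa$ can be made arbitrarily close to $2$. □

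## 5. Infinitely Constrained Programs

We first turn Theorem 4.1 into a bound on $\mu-\nu$. For finite $I$, one takes $I_0=I$ and $\epsilon=0$ below.

**Theorem 5.1.** Let (P) be consistent and $k$-convex, with $L$-Lipschitz data on a closed subset of a Hilbert ball of radius $R$. Let $\epsilon\ge0$, and let $I_0\subset I$ have $m$ elements. Suppose that for each $i\in I$ there is $i'\in I_0$ with $f_i\le f_{i'}+\epsilon$ on $C$. Put $\tau=\epsilon+LR\,\delta(m,k)$.

(i) For every $t>\tau$, we have $V(t\mathbf 1)\le\nu+t$.

(ii) If some $\hat x\in C$ has $f_i(\hat x)\le-\sigma$ for all $i\in I$, where $\sigma>\tau$, then

$$\mu-\nu\le\tau\,(1+2LR/\sigma).$$

**Proof.** The value $\nu$ is finite, because $\inf_Cf_0\le\nu\le\mu$. Let $\Pi_0$ be the set $\Pi$ of the subprogram with constraints $I_0$. This subprogram is $k$-convex, and $\Pi_0$ is an upward closed subset of $\mathbf R^{m+1}$. Theorem 4.1 therefore gives

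$$\overline{\operatorname{co}}\,\Pi_0+(t-\epsilon)\mathbf 1\subset\Pi_0,\qquad t>\tau.\tag{10}$$

By (3), $(\nu,0)\in\overline{\operatorname{co}}\,\Pi_0$. Applying (10) to this point proves (i).

For (ii), note that $f_0(\hat x)\le\inf_Cf_0+2LR\le\nu+2LR$. Let $\tau<t<\sigma$. Mixing with the image of $\hat x$, with weight $t/\sigma$, shows that

$$(\nu+2LRt/\sigma,\ -t\mathbf 1)\in\overline{\operatorname{co}}\,\Pi_0.$$

By (10), some $x\in C$ has $f_0(x)\le\nu+2LRt/\sigma+t$ and $f_i(x)\le-\epsilon$ on $I_0$. This point is feasible for (P). Let $t\downarrow\tau$. □

For example, let $I$ be a bounded subset of $\mathbf R^d$, and let the constraints be uniformly Lipschitz in the index. Keep $I$, the Lipschitz constants, $R$, and $\sigma$ fixed. The choice $\epsilon=k^{-1/2}$ then gives $\mu-\nu=O(\sqrt{(\log k)/k})$.

**Remark 5.1.** The rate is also sharp for the gap itself. With the vectors of Theorem 4.2, minimize $s$ over $(x,s)\in S^k\times[0,2]$, subject to $\langle a_i,x\rangle\le s$ for $0\le i\le m$. This program is $k$-convex by Proposition 2.1(ii). It has $\sigma=1$, $\nu=0$, and $\mu\ge\frac16\min\{1,\delta(m,k)\}$. It has $m+1$ constraints, and $\delta(m+1,k)\le\sqrt2\,\delta(m,k)$.

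For $\infty$-convex programs, a zero gap can be obtained without a finite net of constraints and without regularity. Recall that a compact Hausdorff space is *scattered* if each nonempty subset has an isolated point. Every countable compact Hausdorff space is scattered. The closest precedent we know for the next theorem is the Lyapunov theorem of Kadets and Schechtman for $c_0$-valued measures (Ref. 22).

**Theorem 5.2.** Let $I$ be a compact Hausdorff space. Consider the $\infty$-convex programs satisfying (H) and Slater's condition for which:

(a) $C$ is bounded, and the family $(f_i)_{i\in\tilde I}$ is uniformly bounded and uniformly equicontinuous;

(b) $i\mapsto f_i(x)$ is continuous on $I$ for every $x\in C$.

All these programs have zero duality gap if and only if $I$ is scattered.

**Proof.** (⇐) Adjoin $0$ to $I$ as an isolated point. Call a closed set $S\subset\tilde I$ *good* if, for every mixture $\pi$, every weak neighborhood $W$ of $b(\pi)$, and every $\epsilon>0$, some $x\in C\cap W$ satisfies

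$$f_i(x)<\pi(f_i)+\epsilon,\qquad i\in S.$$

Finite sets are good. This follows from Proposition 3.1, applied to these inequalities together with finitely many affine inequalities defining a neighborhood inside $W$.

We show that every closed $S$ is good. We use induction on the least ordinal $\alpha$ for which the Cantor–Bendixson derivative $J=S^{(\alpha)}$ is finite. Let $\alpha\ge1$. If $S'\subset S\setminus J$ is closed, then its union with a finite set has empty derivative of order $\alpha$. By compactness, an earlier derivative of this union is finite. So the union is good.

Fix a mixture $\pi_0$, a convex weakly open neighborhood $W_0$ of $b(\pi_0)$, and $\epsilon>0$. Put $g_i=f_i-\pi_0(f_i)$. Choose $M\ge\epsilon$ with $g_i\le M$ for all $i$, and let $s=\epsilon/M$. Choose $\eta>0$ so that each $g_i$ varies by less than $\epsilon$ between points at distance at most $2\eta$.

Let $\mathcal D$ be the set of mixtures satisfying

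$$\pi(g_i)<\epsilon\quad(i\in J),\qquad \pi(g_i)<3\epsilon\quad(i\in S).$$

It contains $\pi_0$. By (R1), we can intersect $W_0$ with an open half-space to obtain $W$ such that $b(\mathcal D)\cap W$ is nonempty and has diameter less than $s\eta$. Choose $\pi\in\mathcal D$ with $b(\pi)\in W$, and put

$$S'=\{i\in S:\pi(g_i)\ge\epsilon\}.$$

This set is closed and misses $J$. So $S'\cup J\cup\{l\}$ is good for each $l\in S$. By compactness, $\pi$ satisfies the inequalities defining $\mathcal D$ with a uniform margin. Hence there is $x_l\in C\cap W$ with

$$g_i(x_l)<\epsilon\quad(i\in J),\qquad g_i(x_l)<3\epsilon\quad(i\in S'\cup\{l\}).$$

Mix $\pi$, with weight $1-s$, and the point $x_l$, with weight $s$. The result belongs to $\mathcal D$. This is clear on $J\cup S'$, and elsewhere on $S$ the mean of $g_i$ is at most $\epsilon+sM=2\epsilon$. Its barycenter lies in $W$. The diameter bound now gives $\|x_l-b(\pi)\|<\eta$.

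Fix any $l_0\in S$. For every $l\in S$ we have $\|x_{l_0}-x_l\|<2\eta$, and so $g_l(x_{l_0})<4\epsilon$. This completes the induction.

In particular, $\tilde I$ is good. By compactness, it follows that no mixture has $\pi(f_0)<\mu$ and $\pi(f_i)<0$ for all $i\in I$. Separate from the open negative cone in the space of continuous functions on $\tilde I$. We obtain a nonzero positive Radon measure $\rho$ with

$$\rho(\{0\})\,(f_0(x)-\mu)+\int_If_i(x)\,d\rho(i)\ge0,\qquad x\in C.$$

Slater's condition gives $\rho(\{0\})>0$. Radon measures on scattered compact spaces are countable sums of point masses (Ref. 23). Since the data are uniformly bounded, finite truncations of $\rho$ yield $\nu\ge\mu$.

(⇒) A nonscattered compact space maps continuously onto $[0,1]$ (Ref. 23). By the Hahn–Mazurkiewicz theorem, $[0,1]$ maps continuously onto the unit ball $B$ of $\ell^2$ in its weak topology. Let $i\mapsto w_i$ be the composite surjection, and set

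$$C=B,\qquad f_0(x)=-\|x\|^2,\qquad f_i(x)=\langle w_i,x\rangle-1/2.$$

Conditions (H), (a), and (b) hold, and $0$ is a Slater point. Each $g\in\mathcal F$ has the form $-c\|x\|^2+\ell(x)+\text{const}$ with $c\ge0$. To satisfy (4), move from the midpoint to the unit sphere along $\ker A\cap\ker\ell$. So the program is $\infty$-convex.

The feasible set is $\frac12B$, and so $\mu=-1/4$. Any finitely many $w_i$ are orthogonal to some unit vector, and so $\nu=-1$. □

## 6. Quadratic, Composite, and Variational Programs

Let $H$ be a Hilbert space and $X=H^r$, with $r\ge2$. A *block quadratic* is a function

$$q(x)=\sum_{s=1}^r\langle Qx^s,x^s\rangle+a(x),\qquad x=(x^1,\dots,x^r),$$

where $Q$ is bounded and self-adjoint and $a$ is continuous affine. In finite dimensions, exact duality for a small number of such constraints is due to Beck (Ref. 24).

**Proposition 6.1.** Let $C$ be the unit sphere of $H^r$.

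(i) If all $f_i$ are block quadratics, then (P) is $(r-1)$-convex.

(ii) Let $f_i=q_i+h_i(\psi_1,\dots,\psi_p)$, where the $q_i$ and $\psi_s$ are block quadratics and the $h_i:\mathbf R^p\to\mathbf R$ are convex. If $r\ge p+3$, then (P) is $(r-p-2)$-convex.

**Proof.** (i) To verify (4), we may replace $H$ by the span of the components of $x_1$ and $x_2$. So assume that $\dim H<\infty$.

Let $x^*$ minimize a block quadratic $g$ on $C$, with Lagrange multiplier $\theta$ for the sphere. Let $P$ act as $Q-\theta\,\mathrm{Id}$ on each block. Then

$$g(x)-g(x^*)=\langle P(x-x^*),x-x^*\rangle,\qquad x\in C.$$

The multiples of the chords $x-x^*$ are dense in $X$, so $P$ is positive semidefinite. Hence $M(g)=C\cap(x^*+\ker P)$. The dimension of $\ker P$ is a multiple of $r$. So $M(g)$ is a point or a sphere in an affine space of dimension at least $r$. Proposition 2.1(ii) applies.

(ii) Let $k=r-p-2$. Each $g\in\mathcal F$ has the form $q+h(\psi_1,\dots,\psi_p)$ with $h$ convex. From $q$, from each $\psi_s$, and from each component of $A$, subtract its mean on $\{x_1,x_2\}$. Call the resulting functions $\tilde q,\chi_1,\dots,\chi_{p+k}$.

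By (i) and Proposition 3.1, the $r$ inequalities

$$\tilde q<\epsilon,\qquad \chi_s<\epsilon\quad(1\le s\le p+k),\qquad -\sum_s\chi_s<\epsilon$$

have a solution in $C$. At this solution, every $\chi_s$ is $O(\epsilon)$. Continuity and convexity of $h$ now give (4). □

For instance, Theorem 4.1 shows that any program of type (ii) with $m$ constraints and $L$-Lipschitz data satisfies

$$\Delta\le L\sqrt{\frac{2}{r-p-1}\log_+\frac{m+1}{r-p-1}}.$$

**Example 6.1.** Let $\Omega$ be a bounded Lipschitz domain, let $1<p<\infty$, and let $C=y_0+W_0^{1,p}(\Omega;\mathbf R^d)$. Consider

$$f_i(y)=\int_\Omega W_i(\nabla y)+a_i(y).$$

Assume that the $a_i$ are continuous affine, that the $W_i$ are continuous with $0\le W_i(\xi)\le c_i(1+|\xi|^p)$, and that $W_0(\xi)\ge|\xi|^p/c-c$ for some $c>0$. Then (H) holds.

Suppose that the quasiconvex envelope of each $W_0+\sum\lambda_iW_i$, $\lambda\in\Lambda$, is convex. This is automatic when $d=1$. The relaxation theorem (Theorem 9.1, Ref. 25), applied at the midpoint of two functions, gives (4) whenever $\lambda_0>0$. Remark 2.1 covers $\lambda_0=0$. So (P) is $\infty$-convex. Its gap is zero if it is regular, or if $I$ is finite and Slater's condition holds.

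## 7. Conclusions

Under (H), convexity of $\overline\Pi$ for all affine perturbations can be decided one Lagrangian at a time, using only linear constraints. For Lipschitz programs on bounded subsets of Hilbert space, the same test controls the gap for any number of constraints. In this class, the largest value of $\Delta/(LR)$ is zero for $m\le k$. For $m>k$, it lies between $\frac16\min\{1,\delta(m,k)\}$ and $\delta(m,k)$.

The characterization concerns duality that survives affine perturbations, so a particular program can have a zero gap without passing the test. The quantitative bound uses the Hilbert norm, and we have not determined its counterpart in other reflexive spaces.
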